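\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\eps{\varepsilon}

\begin{document}

\title{Random Partitions and the Route to Extinction in a Finite System of Interacting Stochastic Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the Brochini--Abadi system of $N$ leaky interacting chains ceases activity. Its extinction time was predicted to be of order $N^m$, where $m$ is the least number of failures to fire that takes the metastable potential below saturation. We ask how many failures the system really uses, and how they alternate with the last spikes. We start in the metastable state, fix a supercritical ratio of gain to leakage, and let $1\ll m\ll N$. Unless $m\gg(\log N)^2$, we stay away from the lines where $m$ jumps. We show that the final descent codes an integer partition with Vershik's limit shape. When $m$ is of order $(\log N)^2$, the number of failures leaves its minimal value through infinitely many explicit transitions. For $m=O((\log N)^2)$ and off these transitions, the partition is close in total variation to a uniform partition of an explicit random size. We also expand the logarithm of the extinction time, which contains a Hardy--Ramanujan term.
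\end{abstract}

\section{Introduction}

Finite leaky networks of stochastic neurons of the type introduced in \cite{GL} eventually fall silent \cite{DO}. As for the contact process \cite{CGOV}, this may happen only after a long metastable period. For a mean-field model in continuous time with strong enough interaction, L\"ocherbach and Monmarch\'e \cite{LM} proved that the last spike comes exponentially late and that suitable exit times are asymptotically exponential. Models in which leakage acts at random times are treated in \cite{Laxa}. These results concern the duration of activity. Here we describe the spike train that ends it.

We work with the model of Brochini and Abadi \cite{BA}. At each step at most one of $N$ components fires, and all potentials are multiplied by $\mu<1$. A component that fires is reset to zero and gives $w$ to each of the others. Firing probabilities are linear in the potential and saturate at potential one. If $\gamma=w/(1-\mu)>1$, most potentials stay near $\gamma$ and a step without a spike, called a \emph{failure}, is rare. At least $m=\min\{k:\gamma\mu^k<1\}$ failures are needed to leave the saturated region. For fixed $\mu$, a heuristic argument and simulations in \cite{BA} give an extinction time $\tau$ of order $N^m$.

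The failures need not be consecutive, however. Recording how many failures precede each spike turns a descent into an integer partition. Each additional failure is expensive, but it allows many more partitions. We resolve this competition when $\gamma$ is fixed and $\eps=-\log\mu$ satisfies $1/N\ll\eps\ll1$. This is the range between the setting of \cite{BA} and the scaling $\eps\asymp1/N$, which corresponds to \cite{LM}. The system starts in the metastable state. Write
\[
\theta=m-\frac{\log\gamma}{\eps}\in(0,1],\qquad L=\log((1-\mu)N),\qquad \kappa=\lim\sqrt\eps\,\log N\in[0,\infty].
\]
When $\kappa>0$ we assume that $\theta\to\theta_0\in(0,1)$, and we set
\begin{equation}\label{kappaj}
\kappa_j=\pi\sqrt{2/3}\,\Big(\sqrt{j+1+\theta_0}-\sqrt{j+\theta_0}\Big),\qquad j\ge0 .
\end{equation}

Our main result is that the final descent typically uses exactly $m$ failures if $\kappa>\kappa_0$, and exactly $m+j$ if $\kappa_j<\kappa<\kappa_{j-1}$. If $\kappa=0$, it uses about $\pi^2/(6\eps L^2)$ extra failures. In all cases the rescaled Young diagram approaches the curve $e^{-\pi x/\sqrt6}+e^{-\pi y/\sqrt6}=1$ (Theorem \ref{shape}). For $\kappa>0$ different from every $\kappa_j$, we identify the whole law: up to a vanishing total variation error, a partition $\lambda$ has probability proportional to $((j+\theta)/\eps-|\lambda|)_+$ (Theorem \ref{uniform}).

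The number of partitions also shortens the life of the system (Theorem \ref{time}). With $p$ the partition function and $\mathcal C(\gamma)$ an explicit constant,
\begin{align}
\E\tau&=m^{O(1)}\,e^{\mathcal C(\gamma)/\eps}\,\min_{j\ge0}\frac{((1-\mu)N)^{m+j}}{p(\lfloor(j+\theta)/\eps\rfloor)}&&\text{if }\kappa>0,\label{intro1}\\
\eps\log\E\tau&=L\log\gamma+\mathcal C(\gamma)-\frac{\pi^2+o(1)}{6L}&&\text{if }\kappa=0.\label{intro2}
\end{align}

Several tools are classical. The curve above is the limit shape of uniform partitions, due to Temperley and Vershik \cite{Vershik}; see \cite{DP} for its history. We use the correspondence between partitions and excitations of a Fermi gas (see \cite{RL}), and a comparison with independent variables in the spirit of Fristedt \cite{Fristedt}. Our test functions below saturation come from the WKB ansatz for extinction problems \cite{AM}. To our knowledge, partitions had not been connected with the extinction of these networks. Sections \ref{potential} and \ref{regimes} contain the estimates, and Sections \ref{TauSec} and \ref{last} the theorems.

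\section{The Model}

Let $\phi(u)=\min(u,1)$. The chain ${\bf U}_n=(U_n(1),\dots,U_n(N))$, with natural filtration $\F_n$, moves as follows. With probability $\phi(U_n(i))/N$ component $i$ fires. In that case $Y_{n+1}=1$, $U_{n+1}(i)=0$ and $U_{n+1}(j)=\mu U_n(j)+w$ for $j\ne i$. With the remaining probability $Y_{n+1}=0$ and ${\bf U}_{n+1}=\mu{\bf U}_n$.

Let $V_n(1)\le\dots\le V_n(N)$ be the ordered potentials. The initial state is any point of the metastable set of \cite{BA}:
\[
\gamma(1-\mu^{i-1})\le V_0(i)\le\gamma,\qquad 1\le i\le N.
\]
Put $Y_n=1$ for $n\le0$ and $\tau=\sup\{n:Y_n=1\}$. Define
\begin{equation}\label{X}
X_n=\gamma\quad(n\le0),\qquad X_{n+1}=\mu X_n+wY_{n+1}.
\end{equation}
We will see that $X_n$ is essentially the mean potential, and that $\E\tau<\infty$.

Let $\gamma'=(1+\gamma)/2$. Let $\sigma$ be the first time at which $X<1$ after the last visit of $X$ to $[\gamma',\gamma]$. We observe the window $Y_{\sigma-2m+1},\dots,Y_\sigma$, and write $m+J$ for the number of failures in it. For each spike of the window, count the failures of the window that precede it. The nonzero counts form a partition $\Lambda$, whose size is denoted $|\Lambda|$. For example, $1\cdots1\,0\,1\,0\,0\,1\,0\cdots0$ gives $\Lambda=(3,1)$.

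The following assumption is in force throughout.

\medskip\noindent{\bf (H)} \emph{The ratio $\gamma>1$ is fixed. As $N\to\infty$, we have $\eps\to0$, $\eps N\to\infty$ and $\sqrt\eps L\to\kappa\in[0,\infty]$. If $\kappa>0$, then $\theta\to\theta_0\in(0,1)$.}

\medskip\noindent This $\kappa$ is that of the introduction, since $\sqrt\eps\log\eps\to0$. Estimates are for large $N$. Positive constants $c,C$ may change from line to line and may depend on $\gamma$ and on the sequence of parameters. We set $\delta=e^{-L}$, $b_0=\pi/\sqrt6$ and
\[
h=\sqrt\eps+\frac1L,\qquad s=\frac h\eps,\qquad d=\frac{h^2}\eps,\qquad R=d\log\frac1h,\qquad T=\Big\lceil\frac1{\eps h}\Big\rceil .
\]
Here $s^2$ will be the order of $|\Lambda|$, $d$ the order of $J+\theta$, and $R$ the error in the exponents. We use freely that $h\to0$, $d\ge1$ and
\[
R\ll s\ll m\ll T,\qquad \log T\le CR,\qquad \delta,\mu^T\le e^{-1/h},\qquad Te^{-c/h}=o(d),\qquad \frac TN\le\frac{2\delta}h.
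\]
If $\kappa>0$, then $d\asymp1$, $s\asymp\eps^{-1/2}$, $R\asymp\log(1/\eps)$, and $e^{-c/h}$ is smaller than every power of $\eps$.

The balance between the number of partitions and the cost of failures is expressed by the concave function
\[
g(a)=2b_0\sqrt{a/\eps}-aL,\qquad G=\max_{a\in\{\theta,\theta+1,\dots\}}g(a)=g(a_*).
\]
If $\kappa=0$, then $d\to\infty$ and, locally uniformly in $x\ge0$,
\begin{equation}\label{g0}
g(xd)/s\to2b_0\sqrt x-x,\qquad\text{so that}\qquad a_*\sim b_0^2d,\quad G\sim b_0^2s .
\end{equation}
If $\kappa>0$, then
\begin{equation}\label{g1}
\sqrt\eps\,\big(g(\theta+j+1)-g(\theta+j)\big)\to\kappa_j-\kappa .
\end{equation}
The $\kappa_j$ decrease strictly to zero, and we put $j(\kappa)=\#\{j\ge0:\kappa_j>\kappa\}$. In both cases $a_*\asymp d$ and $-L\le G\le Cs$.

\section{Evolution of the potentials}\label{potential}

At time $n$, step $t$ has \emph{age} $n-t$. Let $t_1<t_2<\cdots$ be the ages of the spikes, including those at times $t\le0$, and put
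\[
v_r=w\sum_{i=1}^r\mu^{t_i},\qquad\text{so that}\qquad v_\infty=X_n .
\]
The first lemma shows that the spike train almost determines the potentials. In particular, the mean potential lies between $(1-\delta)X_n$ and $X_n$.

\begin{lemma}\label{profile}
We have $v_r\ge(1-\mu^r)X_n$ for all $r$, and $v_r\le V_n(r+1)\le X_n$ for $r<N$. Consequently
\begin{equation}\label{rate}
(1-\delta)\phi(X_n)\le\P(Y_{n+1}=1\mid\F_n)\le\phi(X_n).
\end{equation}
\end{lemma}

\begin{proof}
Since $t_{i+r}\ge t_i+r$, we have $X_n-v_r\le\mu^rX_n$. The bounds on $V_n$ hold at time zero, and a failure multiplies all terms by $\mu$. A spike preserves the upper bound. For $r\ge1$ it replaces $v_r$ by $\mu v_{r-1}+w$, while $V_{n+1}(r+1)\ge\mu V_n(r)+w$. This proves the bounds by induction. To get \eqref{rate}, sum $(1-\mu^r)\phi(X_n)\le\phi(V_n(r+1))\le\phi(X_n)$ over $r$ and use $1/N=(1-\mu)\delta$.
\end{proof}

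Above saturation we need the failure probability more precisely. Put $\gamma_k=\max(\gamma\mu^k,1)$ and
\[
\alpha_k=(1-\mu)\sum_{r\ge0}\big(1-\gamma_k(1-\mu^r)\big)_+,\qquad A=\prod_{k=0}^{m-1}\alpha_k .
\]
Comparison with an integral gives $\alpha_k=\alpha(\gamma_k)+O(\eps)$, where $\alpha(1)=1$ and
\[
\alpha(x)=\int_0^\infty\big(1-x(1-e^{-t})\big)_+dt=1-(x-1)\log\frac x{x-1}.
\]
This function is positive and decreasing. Hence $c\le\alpha_k\le1$, with $\alpha_k=1$ for $k\ge m$, and
\begin{equation}\label{A}
\log A=\frac1\eps\int_1^\gamma\frac{\log\alpha(x)}x\,dx+O(1).
\end{equation}

\begin{lemma}\label{fail}
Let $S\ge0$ be an integer and $\Sigma_S=(1-\mu)\sum_{r<S}(1-v_r)_+$.
\begin{itemize}
\item[(a)] If the last $S$ spikes were fired at positive times by distinct components, then $\P(Y_{n+1}=0\mid\F_n)\ge\delta\Sigma_S$.
\item[(b)] If $X_n\ge1$, then $\P(Y_{n+1}=0\mid\F_n)\le\delta(\Sigma_S+\mu^S)$.
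\item[(c)] If the last $k+S$ steps contain exactly $k$ failures, then $\Sigma_S\le\alpha_k$ whenever $X_n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The failure probability is $\delta(1-\mu)\sum_i(1-U_n(i))_+$. In (a), the components in question have potentials $v_0,\dots,v_{S-1}$. Item (b) follows from Lemma \ref{profile}, which gives $v_r\ge1-\mu^r$. In (c) we have $t_i\le i-1+k$ for $i\le S$, so that $v_r\ge\gamma_k(1-\mu^r)$ for $r\le S$.
\end{proof}

\section{The two regimes}\label{regimes}

To cease activity, the system must cross the saturated regime $X\ge1$ and then the linear regime $X<1$. We bound the probability of each crossing from both sides, up to factors $e^{CR}$.

\subsection{The saturated regime: producing descents}

We use the Hardy--Ramanujan formula \cite{HR},
\begin{equation}\label{HR}
p(k)\sim\frac{e^{2b_0\sqrt k}}{4\sqrt3\,k}.
\end{equation}
The next lemma says that very small and very large parts can be forbidden at little cost.

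\begin{lemma}\label{count}
Let $\nu\asymp s^2$ be an integer, $\beta=b_0/\sqrt\nu$ and $b=2\beta^{-1}\log(1/h)$. At least $e^{2b_0\sqrt\nu-CR}$ partitions have size at most $\nu$ and all parts in $(d,b]$.
\end{lemma}

\begin{proof}
Let $p_1(k)$ and $p_2(k)$ count the partitions of $k$ with all parts inside, respectively outside, $(d,b]$. Since $\beta d\asymp h$,
\[
\log\sum_kp_2(k)e^{-\beta k/2}=-\sum_{i\notin(d,b]}\log(1-e^{-\beta i/2})\le Cd\log\frac1h+\frac{Ch}\beta\le CR .
\]
As $p(\nu)=\sum_kp_2(k)p_1(\nu-k)$, formula \eqref{HR} yields a $k$ with
\[
p_1(\nu-k)\ge e^{2b_0\sqrt\nu-CR-\beta k/2}.
\]
But $p_1(\nu-k)\le Ce^{2b_0\sqrt{\nu-k}}\le Ce^{2b_0\sqrt\nu-\beta k}$. Thus $\beta k\le CR$, and the claim follows.
\end{proof}

\begin{lemma}\label{lower}
On $\{X_t\ge1\}$, the conditional probability given $\F_t$ that $X$ enters $[0,1-\eps^3]$ within $3T$ steps is at least $A\delta^{m-\theta}e^{G-CR}$.
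\end{lemma}

\begin{proof}
Put $K=m-\theta+a_*$. Apply Lemma \ref{count} with
\[
\nu=\big\lfloor(a_*/\eps-1)(1-C_0h\log(1/h))\big\rfloor .
\]
Since $\eps b=O(h\log(1/h))$, we can choose $C_0$ so that $\nu e^{\eps b}\le a_*/\eps-1$. We obtain at least $\exp(2b_0\sqrt{a_*/\eps}-CR)$ partitions $\lambda$.

To each of them associate a block made of $T$ spikes followed by $K$ failures, with one more spike inserted after the $\lambda_i$-th failure for every part $\lambda_i$. There are at most $\nu/d\le T$ parts, each at most $b=o(m)$. So the blocks have length at most $3T$ and define disjoint events. We require in addition that the spikes of the block be fired by distinct components.

Consider a moment after the first $T$ spikes at which $k$ failures have occurred. The $i$-th most recent spike of the block has age $i-1+k-l_i$, where $l_i\le b$ counts the failures of the block before it. Since $\sum l_i\le\nu$ and $w\le\gamma\eps$,
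\begin{equation}\label{vr}
v_r\le\gamma\mu^k\big(1-\mu^r+\eps^2\nu e^{\eps b}\big).
\end{equation}
This holds for all $r\le\infty$, because $v_r$ is largest when all steps before the block are spikes. At the end of the block it gives $X\le e^{-\eps a_*}(1+\eps a_*-\eps^2)\le1-\eps^3$.

Every spike of the block is fired while $X\ge1$. Indeed, spikes do not decrease $X$, and $\gamma(1-\mu^T)\mu^b>1$. By \eqref{rate}, each required spike has conditional probability at least $1-\delta-2T/N$. Together they cost at most a factor $e^{-CR}$.

For the failures, use Lemma \ref{fail}(a) with $S=\lceil2\eps^{-1}\log(1/h)\rceil\le T$. By \eqref{vr} and $\eps^2\nu\le Ch^2$, failure number $k+1$ has conditional probability at least
\[
\delta(\alpha_k-\mu^S-C\eps Sh^2)\ge\delta\alpha_k\big(1-Ch^2\log(1/h)\big).
\]
Each block therefore has probability at least $A\delta^Ke^{-CR}$. Summing over $\lambda$ finishes the proof.
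\end{proof}

\subsection{The saturated regime: counting descents}

Call $n$ a \emph{descent} if $X_n<1$ and $X_t\ge1$ for $n-T\le t<n$. Its \emph{word} is $\omega=(Y_{n-k})_{0\le k<T}$, indexed by age. Suppose that a word has $K$ failures, of which $K'$ have age at least $2m$. Its \emph{excess} is $a=K-m+\theta$, so that $\gamma\mu^K=e^{-\eps a}$.

We compare it with the word whose $K$ most recent steps are the failures. An age $k<K$ carrying a spike is a \emph{hole}. An age $k\ge K$ carrying a failure is a \emph{particle}. There are equally many of each, and both are called \emph{excited}. Put $z_k=|k-K+\frac12|$ and
\[
e_k=\frac{e^{\eps z_k}-1}\eps\quad(k<K),\qquad e_k=\frac{1-e^{-\eps z_k}}\eps\quad(k\ge K),\qquad E(\omega)=\sum_{k\ \rm excited}e_k .
\]
If all steps before the word were spikes, the final value of $X$ would be
\begin{equation}\label{energy}
\hat x=\gamma\mu^K+w\sum_{\rm holes}\mu^k-w\sum_{\rm particles}\mu^k=e^{-\eps a}\big(1+2\eps\sinh(\eps/2)\,E\big).
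\end{equation}
In general $|X_n-\hat x|\le\gamma\mu^T$. The word of a descent thus satisfies
\begin{equation}\label{constraint}
0\le\eps^2E\le e^{\eps a}(1+\gamma\mu^T)-1,\qquad\text{and hence}\qquad a\ge-\gamma e^{-1/h}/\eps .
\end{equation}

Fix a constant $C_1\ge\max_k1/\alpha_k$. Given $K\in[m/2,3m/2]$ and $\beta\asymp1/s$, let $Q$ be the law on words of length $T$ under which ages are excited independently, relative to this $K$. The odds are $e^{-\beta e_k}$ for $k<2m$ and $C_1e^{-\beta e_k}$ for $k\ge2m$. For a word with $K$ failures,
\begin{equation}\label{Q}
C_1^{K'}=Z\,Q(\omega)\,e^{\beta E(\omega)},\qquad\text{where}\qquad\log Z\le b_0^2/\beta+Cd .
\end{equation}
To bound the normalization $Z$, note that convexity gives
\[
\sum_{i\ge0}\log\big(1+e^{-\beta(i+1/2)}\big)\le\frac1\beta\int_0^\infty\log(1+e^{-u})\,du=\frac{b_0^2}{2\beta}.
\]
For $k<K$ we have $e_k\ge z_k$. For $K\le k<2m$ we have $e_k\ge cz_k$ and $z_k-e_k\le\eps z_k^2/2$. Replacing $e_k$ by $z_k$ there changes $\log Z$ by at most $\sum_k\beta\eps z_k^2e^{-c\beta z_k}\le Cd$. The ages $k\ge2m$ contribute at most $CTe^{-c/h}=o(d)$.

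For an excess $a\asymp d$, put $\nu=a/\eps$ and $\beta=b_0/\sqrt\nu$, and let $Q_a$ be the corresponding law. The next lemma compares descents with these product laws.

\begin{lemma}\label{upper}
There is a constant $M$ such that, for every $n$ and every set $\mathcal E$ of words,
\[
\P(n\text{ is a descent with word in }\mathcal E)\le A\delta^{m-\theta}e^G\big(e^{-cs}+e^{CR}W(\mathcal E)\big),
\]
where
\[
W(\mathcal E)=\sum_{\substack{a\in\theta+\mathbb Z\\ d/M\le a\le Md}}e^{g(a)-G}\sum_{\substack{\omega\in\mathcal E\\ \text{of excess }a}}Q_a(\omega)\,e^{-\beta|\nu-E(\omega)|}\le Cd .
\]
\end{lemma}

\begin{proof}
By \eqref{rate}, every failure in a descent has conditional probability at most $\delta$. Suppose $a\le m/2$. If failure number $k+1$ of the word has final age below $2m$, at least $T-4m$ spikes of the word precede it. Lemma \ref{fail}(b,c) improves its bound to $\delta\alpha_k(1+Ce^{-1/h})$. Also, $(m-K)_+\le Cd$ by \eqref{constraint}. Therefore
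\begin{equation}\label{word}
\P(n\text{ is a descent with word }\omega)\le A\delta^{m-\theta}\,e^{-aL+Cd}\,C_1^{K'} .
\end{equation}
We sum over three ranges of $a$, omitting the common factor $A\delta^{m-\theta}$.

\emph{Large excess.} If $a>m/2$, then $K\le3a$ and $1/A\le e^{Ca}$. There are at most $(eT/K)^K\le(CL)^{3a}$ words, each of probability at most $\delta^K$. They contribute at most $e^{-aL/2}$.

If $d\le a\le m/2$, then \eqref{constraint} gives $E\le C_2a/\eps$. Take $\beta=1/(2C_2s)$, so that $\beta E\le a/(2h)\le aL/2$. By \eqref{Q} and \eqref{word}, the contribution is at most $e^{Cs-aL/2}$. Now $dL\ge\max(s,L)$ and $G\ge-L$. Hence all $a>Md$ together contribute at most $e^{G-s}$ if $M$ is large.

\emph{Small excess.} For $a\le Md$, \eqref{constraint} gives
\begin{equation}\label{lin}
E\le a/\eps+Cd^2 .
\end{equation}
If $\kappa>0$ and $M$ is large, $a<d/M$ forces $a\le\theta-1$, which \eqref{constraint} excludes. If $\kappa=0$, then $-aL\le o(s)$ by \eqref{constraint}. Taking $\beta=b_0\sqrt M/s$ in \eqref{Q}, we see that all $a<d/M$ contribute at most $\exp(2b_0s/\sqrt M+o(s))$. By \eqref{g0}, this is at most $e^{G-cs}$ for large $M$.

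\emph{Remaining excess.} Take $\beta=b_0/\sqrt\nu$. By \eqref{lin}, $\beta E\le\beta\nu-\beta|\nu-E|+Cd$. Since $\beta\nu+b_0^2/\beta-aL=g(a)$, the claim follows from \eqref{Q} and \eqref{word}.
\end{proof}

\subsection{The linear regime: exponential martingale bounds}

For $0<x<1$, let $q(x)$ be the positive solution $u$ of
\[
F(x,u):=xe^{-u(\gamma-x)}+(1-x)e^{ux}=1,\qquad\text{and put}\qquad I=\int_0^1q(x)\,dx .
\]
The function $(F-1)/x$ extends smoothly to $x=0$. For $0\le x<1$ it is strictly convex in $u$, vanishes at $u=0$ with slope $1-\gamma$, and tends to infinity. So $q$ is well defined, positive and smooth on $[0,1)$.

As $x\to1$ we have $q\to\infty$, hence $(1-x)e^{qx}\to1$ and $\partial_uF(x,q)\to1$. Also $\partial_xF(x,q)=e^{-q(\gamma-x)}-e^{qx}+q$. It follows that
\begin{equation}\label{q}
c\le q(x)\le C\log\frac2{1-x},\qquad|q'(x)|\le\frac C{1-x},\qquad\partial_uF(x,q(x))\ge cx .
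\end{equation}

The next lemma shows that crossing the linear regime costs about $e^{-I/\eps}$. Put $\xi=\eps+\delta$, and note that $(\xi/\eps)\log(1/\xi)\le CR$.

\begin{lemma}\label{linear}
There is a constant $B>1$ such that the following holds with $\eta=B^2\xi$. Let $X$ be any adapted process that starts at $x\in(0,\gamma]$ and obeys \eqref{rate} and the recursion in \eqref{X}. Let $\mathcal D$ be the event that it never enters $[\gamma',\gamma]$, and let
\[
\Gamma=\sum_{k\ge0}\frac{X_k}{\max(1-X_k,\eta)}.
\]
\begin{itemize}
\item[(a)] If $x\le1-\eps^3$, then $\P(X_k<1\text{ for all }k)\ge e^{-I/\eps-CR}$.
\item[(b)] If $x\ge1-2\eta$, then $\E({\bf 1}_{\mathcal D}\,e^{\xi\Gamma})\le e^{-I/\eps+CR}$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $q_\pm(x)=q(x)\pm B\xi/(1-x)$ for $x\le1-\eta$, and $q_\pm(x)=(1-\eta)q_\pm(1-\eta)/x$ for larger $x$. For large $B$ these functions are positive. Define
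\[
f_\pm(x)=\exp\Big(-\frac1{1-\mu}\int_0^xq_\pm(y)\,dy\Big).
\]
Until $B$ is fixed, implied constants do not depend on it. By \eqref{q}, $|q_\pm'(x)|\le C/\max(1-x,\eta)$ almost everywhere. One step moves $X$ by at most $\gamma\eps\le\eta/2$.

Let $X_k=x\le1-\eta$ and $u=q_\pm(x)$. A spike multiplies $f_\pm$ by $\exp(-u(\gamma-x)+O(\frac\eps{1-x}))$, and a failure multiplies it by $\exp(ux+O(\frac{\eps x}{1-x}))$. Since $(1-x)e^{ux}\le e$, \eqref{rate} gives
\[
\frac{\E(f_\pm(X_{k+1})\mid\F_k)}{f_\pm(x)}=F(x,u)+O\Big(\frac{\xi x}{1-x}\Big).
\]
We have $|u-q(x)|=B\xi/(1-x)\le1/B$, and $\partial_u^2F=O(x)$ in this range. By \eqref{q}, for large $B$ the ratio is at least $1$ for $f_+$ and at most $1-\xi x/(1-x)$ for $f_-$.

Now let $1-\eta<x<\gamma'$ and $q_0=(1-\eta)q_-(1-\eta)$. Then $q_0\to\infty$ and $\eta e^{q_0}\le e^{-(1-\eta)/B}$. A spike multiplies $f_-$ by at most $e^{-cq_0}=o(1)$. A failure has probability at most $\eta(1+B^{-2})$ and multiplies $f_-$ by $\exp(q_0+O(B^{-2})+o(1))$. The ratio for $f_-$ is therefore at most
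\[
1-B^{-1}+O(B^{-2})+o(1)\le1-\xi x/\eta .
\]
Fix $B$ large. By \eqref{q}, $f_\pm(1-2\eta)=e^{-I/\eps+O(R)}$.

To prove (b), let $\Gamma_k$ be the sum of the first $k$ terms of $\Gamma$. Then $f_-(X_k)e^{\xi\Gamma_k}$, stopped on entering $[\gamma',\gamma]$, is a positive supermartingale. As $f_-\ge f_-(\gamma)>0$, we have $\Gamma<\infty$ almost surely on $\mathcal D$. There $X_k\to0$ and $f_-(X_k)\to1$, so Fatou's lemma gives (b).

To prove (a), first require $k_1=\lceil3\eta/\eps\rceil$ failures. They lead to $X\le1-2\eta$ and have probability at least $\eps^3\prod_{k=1}^{k_1-1}(k\eps/2)\ge e^{-CR}$. Next stop the submartingale $f_+(X)\le1$ when $X$ leaves $(\eta,1-\eta)$. This happens almost surely, since failures have probability at least $\eta$ there. The exit is downwards with probability at least
\[
f_+(1-2\eta)-f_+(1-\eta)\ge\tfrac12f_+(1-2\eta).
\]
Finally, from $X\le\eta$ there is no further spike with probability at least $\prod_{k\ge0}(1-\eta\mu^k)\ge e^{-CR}$.
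\end{proof}

\section{Extinction Time}\label{TauSec}

We now combine the two regimes. Define
\[
\mathcal C(\gamma)=\int_0^1q(x)\,dx-\int_1^\gamma\log\Big(1-(x-1)\log\frac x{x-1}\Big)\frac{dx}x .
\]

\begin{theorem}\label{time}
Under {\rm(H)},
\[
\log\E\tau=\frac{L\log\gamma+\mathcal C(\gamma)}\eps-\max_{j\in\{0,1,\dots\}}\Big\{\pi\sqrt{\frac{2(j+\theta)}{3\eps}}-(j+\theta)L\Big\}+O(R).
\]
The same expansion holds for $\log\tau$ with probability tending to one. In particular, \eqref{intro1} and \eqref{intro2} hold.
\end{theorem}

\begin{proof}
Let $\rho=A\delta^{m-\theta}e^{G-I/\eps}$. By \eqref{A}, the right-hand side is $\log(1/\rho)+O(R)$.

\emph{Upper bound.} Let $n_0=0$, and let $n_{i+1}$ be the first $n\ge n_i+3T$ with $X_n\ge1$. By Lemmas \ref{lower} and \ref{linear}(a), $\P(n_{i+1}=\infty\mid\F_{n_i})\ge\rho e^{-CR}$ on $\{n_i<\infty\}$. The mean number of finite $n_i$ is thus at most $e^{CR}/\rho$.

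When $X_n<1$, \eqref{rate} gives $\E(X_{n+1}-X_n\mid\F_n)\ge c\eps X_n$. Since $X\le\gamma$, the sum of $X_n$ over $n_i+3T\le n<n_{i+1}$ has conditional mean at most $C/\eps$. Moreover $\P(\tau>n\mid\F_n)\le\sum_k\mu^kX_n\le CX_n/\eps$. Hence each interval $[n_i,n_{i+1})$ contains, in conditional mean, at most $3T+C\eps^{-2}$ times $n<\tau$. This proves $\E\tau\le e^{CR}/\rho$.

\emph{Lower bound.} Let $\sigma_1$ be the first time with $X<1$. Let $\zeta_i$ be the first time after $\sigma_i$ with $X\ge\gamma'$, and $\sigma_{i+1}$ the first time after $\zeta_i$ with $X<1$. Then $\sigma$ is the last finite $\sigma_i$.

The time $\sigma_1$ is a descent, and so is a finite $\sigma_{i+1}$ unless $\sigma_{i+1}\le\zeta_i+T$. That exception requires $k_0=\lceil\eps^{-1}\log\gamma'\rceil$ failures within $T$ steps, all made while $X\ge1$. Given $\F_{\zeta_i}$, its probability is at most $\binom T{k_0}\delta^{k_0}\le e^{-cL/\eps}$. Consider the first $\sigma_{i+1}$ that is not a descent and apply Lemma \ref{upper} to the possible values of $\sigma_i$. We get
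\begin{equation}\label{nodescent}
\P(\sigma\le t,\ \sigma\text{ is not a descent})\le t\rho\,e^{I/\eps+CR-cL/\eps}\le t\rho\,e^{-s}.
\end{equation}
At a descent $X\ge\mu\ge1-2\eta$. So Lemmas \ref{upper} and \ref{linear}(b) give
\begin{equation}\label{descent}
\P(\sigma\le t,\ \sigma\text{ is a descent with word in }\mathcal E)\le t\rho\,e^{CR}\big(e^{-cs}+W(\mathcal E)\big).
\end{equation}
Thus $\P(\sigma\le t)\le t\rho e^{CR}$. Since $\sigma\le\tau+m$, $\rho\le e^{-cL/\eps}$ and $R\to\infty$, we have $\tau\ge e^{-CR}/\rho$ with probability tending to one, for a larger $C$. Together with Markov's inequality, this proves both expansions.

For $\kappa>0$ we have $e^{O(R)}=m^{O(1)}$, and \eqref{HR} gives \eqref{intro1}. For $\kappa=0$, \eqref{g0} and $R=o(s)$ give \eqref{intro2}.
\end{proof}

The same estimates transfer properties of the product laws to the final descent.

\begin{lemma}\label{transfer}
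With probability tending to one, $\sigma$ is a descent and $\sigma\ge T$. For all sets $\mathcal E$, the word at $\sigma$ belongs to $\mathcal E$ with probability at most $o(1)+e^{CR}W(\mathcal E)$.
\end{lemma}

\begin{proof}
We have $\P(\sigma\le T)\le T\rho e^{CR}\to0$. For $t=e^{C'R}/\rho$ with $C'$ large, Markov's inequality gives $\P(\sigma>t)\to0$. Use this $t$ in \eqref{nodescent} and \eqref{descent}.
\end{proof}

\section{The last spikes}\label{last}

\subsection{Number of failures and limit shape}

For $0\le k\le2m$, let $x_k$ be the number of spikes of age less than $k$ at time $\sigma$. Let $y_k$ be the number of failures with age in $[k,2m)$. The points $(x_k,y_k)$ trace the boundary of the Young diagram of $\Lambda$.

\begin{theorem}\label{shape}
Assume {\rm(H)}.
\begin{itemize}
\item[(a)] If $\kappa\in(0,\infty]$ differs from all the numbers \eqref{kappaj}, then $\P(J=j(\kappa))\to1$. If $\kappa=\kappa_j$, then $\P(J\in\{j,j+1\})\to1$. If $\kappa=0$, then $\eps L^2J\to\pi^2/6$ in probability.
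\item[(b)] In all cases, in probability,
\[
\frac{\eps|\Lambda|}{J+\theta}\to1,\qquad\max_{0\le k\le2m}\Big|e^{-\pi x_k/\sqrt{6|\Lambda|}}+e^{-\pi y_k/\sqrt{6|\Lambda|}}-1\Big|\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $R=o(s)$, Lemma \ref{transfer} allows us to discard excesses outside $[d/M,Md]$ and those with $g(a)\le G-cs$. It also allows us to discard events of $Q_a$-probability at most $e^{-cs}$, uniformly in the remaining $a$. Fix $\chi>0$.

Under $Q_a$, each age $k\ge2m$ is excited with probability at most $Ce^{-2c/h}$. Hence the mean of $e^{cK'/h}$ is at most $\exp(CTe^{-c/h})=e^{o(s)}$. As $a/h\asymp s$, we may discard the event $K'>\chi a$. Now $J+\theta=a-K'$, and for $\kappa>0$ a small $\chi$ forces $K'=0$. Item (a) follows from \eqref{g0} and \eqref{g1}.

For (b), let $\psi(u)=u$ or $\psi(u)={\bf 1}_{\{u>t\}}$ with $t\ge0$. Let $S_\psi$ be the sum of $\psi(\beta z_k)$ over the holes, or over the particles of age below $2m$. At these ages $e_k\ge cz_k$ and $\beta e_k=\beta z_k+O(h(\beta z_k)^2)$. Both ranges have length much larger than $1/\beta$. For small fixed $|y|$, dominated convergence of Riemann sums gives, uniformly in $a$,
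\[
\beta\log\E_{Q_a}e^{yS_\psi}\to\int_0^\infty\log\Big(1+\frac{e^{y\psi(u)}-1}{1+e^u}\Big)du .
\]
The derivative of the limit at $y=0$ is $\int_0^\infty\psi(u)(1+e^u)^{-1}du$. By Chernoff's bound, $\beta S_\psi$ is within $\chi$ of this value except with $Q_a$-probability $e^{-cs}$. Thus $\beta S_\psi$ converges to it in probability for the word at $\sigma$.

The size $|\Lambda|$ equals the sum of the ages of the $K-K'$ failures in the window, minus $\binom{K-K'}2$. Equivalently,
\[
|\Lambda|=\sum_{k<2m\ \rm excited}z_k-\frac{K'^2}2 .
\]
For $\psi(u)=u$ each of the two limits is $b_0^2/2$, and $K'\le Cd=o(s)$. So $|\Lambda|\sim b_0^2/\beta^2=a/\eps$ in probability, which is the first claim.

For the indicators the limit is $\log(1+e^{-t})$, and by monotonicity the convergence is uniform in $t\ge0$. For $k\le K$, put $t=\beta(K-k)$. Then $\beta x_k=\log(1+e^{-t})+o(1)$. Since $y_k=x_k+K-K'-k$, we get $\beta y_k=\log(1+e^t)+o(1)$. Hence $e^{-\beta x_k}+e^{-\beta y_k}\to1$ uniformly. For $k>K$, exchange the roles of holes and particles. Finally $\beta\sim\pi/\sqrt{6|\Lambda|}$.
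\end{proof}

\begin{remark}
Off the transitions, the minimal number $m$ of failures is used precisely when $\lim m/(\log N)^2<(\log\gamma)/\kappa_0^2$. Even then the failures are not consecutive: at least of order $\sqrt m$ spikes are fired among them.
\end{remark}

\subsection{The law of the partition}

Let now $\kappa>0$. To find the law of $\Lambda$ we need ratios of probabilities up to a factor $1+o(1)$. The next lemma says that, just below saturation, the chance of never recovering is proportional to the distance from one.

\begin{lemma}\label{depth}
Assume $\kappa>0$. There is $H_0=H_0(N)>0$ such that, uniformly on the events $X_n=1-y$ with $0<y\le\eps^{1.3}$,
\[
\P(X_t<\gamma'\text{ for all }t\ge n\mid\F_n)=H_0\big((1+o(1))y+O(\delta/\eps)\big).
\]
\end{lemma}

\begin{proof}
Consider the two Markov chains that obey the recursion in \eqref{X} and fire with probabilities $(1-\delta)\phi(x)$ and $\phi(x)$. Let $H(x)$ and $\tilde H(x)$ be their respective probabilities of $\mathcal D$ from $x$. Driving all processes by the same uniform variables shows that both functions are nonincreasing. It also shows that the probability in the statement lies between $\tilde H(X_n)$ and $H(X_n)$, at any state. Put $H_0=\tilde H(\mu)$ and $x'=\mu(1-\eps^{1.3})$. We claim that
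\begin{equation}\label{harnack}
H(x')\le(1+o(1))H_0 .
\end{equation}

From $1$, a run of $\lceil\eps^{-1}\log2\rceil$ spikes reaches $\gamma'$. Hence $H(1)\le C\delta\eps^{-1}H(\mu)$. Let $x''=1-\eps^{1.1}$. A spike from $x''$ leads above $1$, so
\[
H(x'')\le2\eps^{1.1}H(\mu x'')+H(1),\qquad H(x')\ge(1-\mu)H(\mu x')\ge(1-\mu)H(\mu x'').
\]
Thus $H(x'')=o(H(x'))$.

Start the first chain at $x'$. The trajectories in $\mathcal D$ that enter $[x'',\gamma]$ have total probability at most $H(x'')$. By both parts of Lemma \ref{linear}, those with $\Gamma>\eps^{-1.1}$ have total probability at most $\exp(CR-\eps^{-0.1})H(x')=o(H(x'))$. Each remaining trajectory has finitely many spikes and, since $\eta\le C\eps$, satisfies
\[
\sum_k\frac{X_k}{1-X_k}\le C\eps^{-1.2}.
\]
Run the same spike train for the second chain from $\mu$. Its positions satisfy $0\le\tilde X_k-X_k=\mu^{k+1}\eps^{1.3}\le2\eps^{1.3}X_k$. Spikes become more likely. The probability of a failure at time $k$ is multiplied by at least $1-(2\eps^{1.3}+\delta)X_k/(1-X_k)$. The product of these factors is at least $1-C\eps^{0.1}$, which proves \eqref{harnack}.

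From $X_n=1-y$, a failure has probability $y+O(\delta)$ and leads into $[x',\mu]$. From there the probability of $\mathcal D$ is $(1+o(1))H_0$. A spike leads above $1$, where it is $O(\delta/\eps)H_0$.
\end{proof}

\begin{theorem}\label{uniform}
Assume {\rm(H)}, with $\kappa\in(0,\infty]$ different from all the numbers \eqref{kappaj}. Put $\nu=(j(\kappa)+\theta)/\eps$. Then the total variation distance between the law of $\Lambda$ and
\[
\Pi(\lambda)=\frac{(\nu-|\lambda|)_+}{\sum_{k\ge0}(\nu-k)_+\,p(k)}
\]
tends to zero.
\end{theorem}

\begin{proof}
Let $a=j(\kappa)+\theta$, $K=m+j(\kappa)$ and $\beta=b_0/\sqrt\nu$. Note that $\nu\asymp1/\eps$. Call a word with $K$ failures \emph{regular} if
\[
\max_{\rm excited}z_k\le\nu^{0.55},\qquad\eps\Big|\sum_{\rm holes}z_k^2-\sum_{\rm particles}z_k^2\Big|\le\nu^{0.4},\qquad\Big|\nu-\sum_{\rm excited}z_k\Big|\le\nu^{0.6}.
\]
Such a word is determined by its partition $\lambda$, which we also call regular. The numbers $z_k-\frac12$ of its holes and particles are the Frobenius coordinates of $\lambda$, and $|\lambda|=\sum z_k$. The first two conditions and Taylor's formula give $E=|\lambda|+O(\nu^{0.4})$.

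\emph{Step 1: both laws concentrate on regular partitions.} Under $Q_a$ the first condition fails with probability at most $e^{-c\nu^{0.05}}$. The signed sum in the second, multiplied by $\eps$ and restricted to $z_k\le\nu^{0.55}$, has $O(\nu^{0.55})$ independent terms of size $O(\nu^{0.1})$. Its mean is $O(\beta\eps^2\nu^{2.75})=O(\nu^{0.25})$, because the probabilities of a hole and of a particle at the same $z$ differ by $O(\beta\eps z^2)$. Hoeffding's inequality gives the bound $e^{-c\nu^{0.05}}$ again. If only the third condition fails, then $e^{-\beta|\nu-E|}\le e^{-c\nu^{0.1}}$. Since $e^{CR}\le\nu^C$, Lemma \ref{transfer} and \eqref{g1} show that the word at $\sigma$ is regular with probability tending to one.

Let $Q^0$ be the product law on two copies of $\{\frac12,\frac32,\dots\}$ with odds $e^{-\beta z}$. For $|\lambda|\le\nu$ we have $Q^0(\lambda)\ge e^{-\beta\nu-b_0^2/\beta}=e^{-2b_0\sqrt\nu}$. By \eqref{HR}, $\Pi(\lambda)\le\nu^CQ^0(\lambda)$. The preceding bounds therefore give the first two conditions under $\Pi$ too. The third follows directly from \eqref{HR}.

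\emph{Step 2: regular words are asymptotically equally likely.} Suppose that $X_t\ge1$, with $t\ge0$, and that the next $T$ steps follow a regular word. By \eqref{energy},
\begin{equation}\label{overshoot}
1-X_{t+T}=\eps^2\big(\nu-|\lambda|+O(\nu^{0.4})\big)=O(\eps^{1.4}),
\end{equation}
and likewise $\hat x=1+O(\eps^{1.4})$. Both the largest part and the number of parts of $\lambda$ are at most $b=\nu^{0.55}+1$. So $X$ first rises above $\gamma'$ and stays there until the last spike. It then decreases, and $X_{t+T-1}=X_{t+T}/\mu>1$. Hence every step of the word is taken while $X\ge1$.

Let $S=\lceil3\eps^{-1}\log(1/\eps)\rceil\le T-2m$. Consider the moment just before failure number $k+1$, and let $r<S$. If $k,r>b$, no spike remains to be fired and $t_i=i-1+k$ for all spikes of the word with $i>r$. Thus
\[
v_r=\mu^{k-K}\hat x-\gamma\mu^{k+r}=\mu^{k-K}-\gamma\mu^{k+r}+O(\eps^{1.4}).
\]
For other $k,r$ the last formula holds with error $O(\eps)$. Indeed, $v_r=\gamma\mu^k(1-\mu^r)+O(\eps^2|\lambda|)$ as in \eqref{vr}, and $\mu^{-K}=\gamma+O(\eps)$. Put
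\[
\alpha_k^*=(1-\mu)\sum_{r<S}\big(1-\mu^{k-K}+\gamma\mu^{k+r}\big)_+\ge c .
\]
The differences $|\Sigma_S-\alpha_k^*|$ at the $K$ failures add up to at most
\[
C\eps\big(KS\eps^{1.4}+b(K+S)\eps\big)=o(1).
\]
Also $K\mu^S=o(1)$, and requiring all spikes to come from distinct components costs at most a factor $(1-\delta-T/N)^T=1-o(1)$. By Lemma \ref{fail}(a,b), the word has conditional probability $(1+o(1))\delta^K\prod_{k<K}\alpha_k^*$, uniformly in the word and in the past.

\emph{Step 3: summation over time.} The event that $\sigma=t+T$ is a descent with a given regular word consists of four requirements: $X_t\ge1$, the word occurs, $X_{t+T}<1$, and $X$ never reaches $\gamma'$ again. Apply Step 2, \eqref{overshoot} and Lemma \ref{depth}, and sum over $t\ge0$. The result is
\[
c_N\Big[(1+o(1))(\nu-|\lambda|)_++O(\nu^{0.4})\,{\bf 1}_{\{|\lambda|\le\nu+C\nu^{0.4}\}}\Big],
\]
where $c_N=\eps^2H_0\,\delta^K\prod_{k<K}\alpha_k^*\,\sum_{t\ge0}\P(X_t\ge1)$ is finite and does not depend on $\lambda$. By \eqref{HR},
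\[
\sum_k(\nu-k)_+p(k)\asymp\nu\,p(\lfloor\nu\rfloor),\qquad\sum_{k\le\nu+C\nu^{0.4}}p(k)=O\big(\sqrt\nu\,p(\lfloor\nu\rfloor)\big).
\]
The error terms thus have vanishing relative total mass. By Step 1 and Lemma \ref{transfer}, the probabilities above add up to $1-o(1)$ over regular $\lambda$, and so do the numbers $\Pi(\lambda)$. The theorem follows.
\end{proof}

\begin{remark}
Under $\Pi$ the partition is uniform given its size. By \eqref{HR}, $\beta(\nu-|\Lambda|)$ converges in law to the density $ue^{-u}$ on $(0,\infty)$. So, under the assumptions of Theorem \ref{uniform}, limit laws for uniform partitions apply to the last spikes. For example, Erd\H os and Lehner \cite{EL} proved that the number $\ell$ of parts of a uniform partition of $k$ satisfies $\P(\beta_k\ell+\log\beta_k\le x)\to\exp(-e^{-x})$, where $\beta_k=\pi/\sqrt{6k}$. The number of spikes that follow the first failure in our window therefore has the same Gumbel limit, with $\nu$ in place of $k$.
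\end{remark}

\end{document}
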